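# Linear Causal Disentanglement at the Parametric Rate Takes $2d-1$ Interventions

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear causal disentanglement recovers $d$ causally related latent variables from an unknown linear mixture. Squires, Seigal, Bhate and Uhler proved that $d$ perfect interventions identify the model, and asked for statistical lower bounds and efficient algorithms that match them. We give both, for Gaussian noise. With one intervention per node and $n$ samples per context, every estimator has worst-case error of order at least $(d/n)^{1/4}$. More generally, suppose that $r$ nodes are intervened on once and the others at two or more strengths. The minimax error over well-conditioned models is then of order
$$\sqrt{d/n}+\big((r-1)_+/n\big)^{1/4},$$
and a polynomial-time estimator attains it. Hence $2d-1$ single-node interventions are necessary and sufficient for the parametric rate. For fixed $d$, the same threshold governs the latent graph: edges of weight $\beta$ cost $\beta^{-4}$ samples below it and $\beta^{-2}$ samples at it.

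## 1 Introduction

Causal disentanglement looks for latent variables that explain observed data and that can be intervened on one at a time. Squires et al. (2023) studied the case in which the latent causal model and the mixing map are both linear. They showed that observational data and one perfect intervention on each of the $d$ latent nodes determine the model, and that fewer interventions may not. A second intervention on a node adds nothing to identifiability, and their reduction discards it.

In this paper, we ask how accurately the model can be estimated from samples. This is the last of the three open directions in their paper. Since the model is parametric and identifiable, one might expect an error of order $n^{-1/2}$.

Our main result is that no estimator achieves this uniformly with $d$ interventions, or even with $2d-2$. For the best design with $K$ interventions, $d\le K\le 2d-1$, the number of samples per context needed to recover every variable of a well-conditioned model to small error $\alpha$ is of order
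$$\frac{d}{\alpha^2}+\frac{2d-1-K}{\alpha^4}.\tag{1}$$
We prove sufficiency in Section 3.2 and necessity in Section 3.3. In Section 4 we treat the latent graph and locate the hard models. The slow rate occurs exactly near models with at least two source nodes that are intervened on only once.

### 1.1 Motivating Example

Let $X\sim\mathcal N(0,I_2)$ in the observational context, and let $\beta$ be small. Consider two choices of latent variables:
$$Z=\begin{bmatrix}1&\beta\\0&1\end{bmatrix}X,\qquad Z'=\frac1{\sqrt{1+\beta^2}}\begin{bmatrix}1&-\beta\\2\beta&1-\beta^2\end{bmatrix}X.$$
Both follow a structural equation model with unit noise variances and one edge of weight $\beta$. The edge is $Z_2\to Z_1$ in the first model and $Z_1'\to Z_2'$ in the second. In context $k\in\{1,2\}$, replace the $k$-th latent variable by independent noise of variance $2$. In both models, the covariances of $X$ are
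$$\Sigma_1=\begin{bmatrix}2&-\beta\\-\beta&1\end{bmatrix}+O(\beta^2),\qquad \Sigma_2=\begin{bmatrix}1&0\\0&2\end{bmatrix}+O(\beta^2).$$
The latent variables differ at order $\beta$, but the distributions differ only at order $\beta^2$. Telling cause from effect therefore takes about $\beta^{-4}$ samples.

Now intervene on the second node again, with variance $\tau\neq2$. The covariance of $X_1$ and $X_2$ is $0$ in the first model and $(\tau-2)\beta+O(\beta^3)$ in the second. About $\beta^{-2}$ samples now suffice.

### 1.2 Related Work

**Identifiability from interventions.** Our starting point is the observation of Squires et al. (2023) that an intervention changes the precision matrix by rank at most two. Buchholz et al. (2023) extend their theorem to nonlinear mixing, and Leyes Carreno et al. (2024) extend it to non-injective mixing with non-Gaussian noise. Pairs of interventions on one node are used for nonparametric identifiability by von Kügelgen et al. (2023) and Varıcı et al. (2024). We borrow the idea of contrasting such a pair. Here it improves the rate in a model that is already identifiable.

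**Finite-sample guarantees.** Acartürk et al. (2024) give upper bounds for linear mixing under soft interventions. Their error, of order $n^{-1/4}$, concerns general latent models and recovery up to mixing with parents. Lee et al. (2026) obtain nearly parametric upper bounds from $O(\log d)$ multi-node interventions that set their targets to zero, with data at two noise scales. Hütter and Rigollet (2020) study minimax rates when the causal variables are observed. We know of no earlier minimax lower bound in the setting of Squires et al. (2023).

**Singular models.** Fourth-root rates are classical when parameters are confounded to first order, as in finite mixtures (Chen, 1995). Evans (2020) shows that tangency makes graphical models on observed variables hard to distinguish, and Zhao (2026) finds a related rate for confidence intervals after causal discovery. Our lower bound uses this principle. The tangency here is caused by the unknown mixing, and it survives a perfect intervention on every node.

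## 2 Setup

There are $d\ge2$ latent variables, an observational context $k=0$, and interventional contexts $k\in[K]$. We observe $n$ independent samples from each context. Fix $\kappa\ge2$. Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $\kappa$, and $\asymp$ means equality up to such constants. We write $\|\cdot\|$ for the Euclidean and operator norms.

**Assumption 1.**

(a) **Linear latent model.** In context $0$, $Z=AZ+\varepsilon$ with $\varepsilon\sim\mathcal N(0,I_d)$. The graph $\mathcal G$ with an edge $j\to i$ whenever $A_{ij}\ne0$ is acyclic. Each $Z_i$ has variance at most $\kappa$.

(b) **Perfect interventions.** In context $k\in[K]$, the equation for one node $i_k$ is replaced by $Z_{i_k}=\sqrt{\tau_k}\,\varepsilon_{i_k}$. Every node is a target. We have $\tau_k\in[1/\kappa,\kappa]$ and $|\tau_k-1|\ge1/\kappa$. Distinct contexts $k,l$ with the same target have $|\tau_k-\tau_l|\ge1/\kappa$.

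(c) **Linear observations.** In all contexts $X=GZ$, where $G\in\mathbb R^{p\times d}$ has rank $d$. We write $H=G^\dagger$.

This is the Gaussian case of the perfect-intervention model of Squires et al. (2023), with quantitative bounds. We fix the scale of the latent variables by taking unit noise variances.

The *design* is the list $(i_k,\tau_k)_{k\in[K]}$. A node is *single* if it is the target of exactly one context, and *repeated* otherwise. Let $r$ be the number of single nodes. By (b), each node is the target of at most $\kappa^2$ contexts.

To obtain the exact dependence on $d$, we add a conditioning assumption. Let $k(i)$ be the first context with target $i$. The *principal feature* $V_i$ is the linear function of $X$ whose variance this context changes by the largest factor. That is, it maximizes $|\log\operatorname{Var}_{k(i)}(V_i)|$ subject to $\operatorname{Var}_0(V_i)=1$.

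**Assumption 2 (Conditioning).** $\operatorname{Cov}_0(Z)\preceq\kappa I$ and $\kappa^{-1}I\preceq\operatorname{Cov}_0(V)\preceq\kappa I$.

**Remark 1.** The principal features can be computed from the observed covariances. By Lemma 1(c) below, they are unique up to sign and always linearly independent. Up to scale, $V_i$ tends to $Z_i$ as $\tau_{k(i)}\to0$ and to $\varepsilon_i$ as $\tau_{k(i)}\to\infty$.

We measure an estimate $\hat H$ by its worst latent variable, up to scaling and relabeling:
$$\ell(\hat H,H)=\min_{\sigma\in S_d}\max_{i\in[d]}\sqrt{1-\operatorname{Corr}_0\big((\hat HX)_{\sigma(i)},Z_i\big)^2}.$$
Here $X$ is a fresh observational sample, and correlation with a constant is taken to be zero. The minimax risk over a class $\mathcal M$ of models $\theta=(G,A)$ is
$$R_n(\mathcal M)=\inf_{\hat H}\sup_{\theta\in\mathcal M}\mathbb E_\theta\,\ell(\hat H,H).$$
For a fixed design, let $\mathcal M_1$ be the models that satisfy Assumption 1, and let $\mathcal M_2\subseteq\mathcal M_1$ be those that satisfy both assumptions.

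## 3 Sample Complexity of Causal Disentanglement

**Theorem 1.** *For all $n\ge1$, all $p\ge d\ge2$, and every design as in Assumption 1(b),*
$$R_n(\mathcal M_2)\asymp\min\left\{1,\ \sqrt{\frac dn}+\left(\frac{(r-1)_+}{n}\right)^{1/4}\right\}.$$
*The same bounds hold for $\mathcal M_1$, except that for $r\ge2$ the term $\sqrt{d/n}$ in the upper bound becomes $\sqrt{d^5/n}$. The lower bound allows the estimator to know the design. The upper bounds are attained in polynomial time by estimators that know only $\kappa$.*

A design with $K$ interventions has $r\ge2d-K$. Equality holds when no node is targeted more than twice, which gives (1).

### 3.1 Preliminaries

The loss is invariant under linear changes of coordinates on $X$. In the analysis we may therefore take $p=d$ and $\Sigma_0=I$, where $\Sigma_k=\operatorname{Cov}_k(X)$. Then $\ell$ is the largest sine of the angle between matched rows, and it satisfies the triangle inequality.

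The matrix $W=(I-A)H$ is orthogonal, since $WX=\varepsilon$ in context $0$. Let $w_i$ and $h_i$ be the rows of $W$ and $H$. Number the nodes so that $j\to i$ implies $j>i$, and put
$$\xi_i=h_i-w_i,\qquad F_i=\operatorname{span}\{w_j:j>i\},\qquad \Delta_k=\Sigma_k-\Sigma_0.$$
Thus $\langle\xi_i,X\rangle$ is the contribution of the parents to $Z_i$. For vectors $a,b$, write $a\odot b=ab^\top+ba^\top$.

**Proposition 1.** *We have $\xi_i\in F_i$. Conversely, every orthonormal basis $(w_i)$ together with vectors $\xi_i\in F_i$ comes from a pair $(G,A)$ with acyclic graph and $\Sigma_0=I$. If context $k$ has target $i$, then*
$$\Delta_k=w_i\odot z_k,\qquad z_k=\tfrac12\big(\tau_k-1+\|\xi_i\|^2\big)w_i-\xi_i.\tag{2}$$

*Proof.* The conditions $\xi_i\in F_i$ say that $HW^\top=(I-A)^{-1}$ is unit upper triangular. This gives the first two claims.

In context $k$, we have $\langle w_j,X\rangle=\varepsilon_j$ for $j\neq i$, and
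$$\langle w_i,X\rangle=\sqrt{\tau_k}\,\varepsilon_i-\sum_{j>i}\langle\xi_i,w_j\rangle\varepsilon_j.$$
This coordinate has variance $\tau_k+\|\xi_i\|^2$, and covariance $-\langle\xi_i,w_j\rangle$ with coordinate $j\ne i$. This is (2). ∎

**Lemma 1.** *Under Assumption 1, let context $k$ have target $i$.*

*(a) We have $1/(4\kappa)\le\|z_k\|\le\|\Delta_kw_i\|\le C$. For every unit vector $x$, $\langle w_i,x\rangle^2\le6\kappa\|\Delta_kx\|$.*

*(b) We have $cI\preceq\Sigma_k\preceq CI$.*

*(c) We have $V_i=\langle u_i,X\rangle$ for a unit eigenvector $u_i$ of $\Delta_{k(i)}$. Its eigenvalue $\mu_i$ is at distance at least $1/\kappa$ from zero and from the other eigenvalues, and $u_i$ is proportional to $w_i-\xi_i/\mu_i$.*

*Proof.* We drop subscripts. We have $\|\xi\|^2=\operatorname{Var}_0(Z_i)-1\le\kappa$ and
$$\|z\|^2=\tfrac14(\tau-1+\|\xi\|^2)^2+\|\xi\|^2.$$
Considering whether $\|\xi\|^2\ge1/(2\kappa)$ gives $\|z\|\ge1/(4\kappa)$. The bounds on $\|\Delta w\|$ follow from
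$$\Delta w=(\tau-1+\|\xi\|^2)w-\xi.\tag{3}$$
Since $\Delta x=\langle z,x\rangle w+\langle w,x\rangle z$, we have $\|z\||\langle w,x\rangle|\le\|\Delta x\|+|\langle z,x\rangle|$. Multiply by $|\langle w,x\rangle|\le1$ and use $x^\top\Delta x=2\langle w,x\rangle\langle z,x\rangle$. This gives $\|z\|\langle w,x\rangle^2\le\frac32\|\Delta x\|$, proving (a).

In a suitable orthonormal basis that starts with $w$, the matrix $\Delta$ vanishes outside the block
$$\begin{bmatrix}\tau-1+\|\xi\|^2&-\|\xi\|\\-\|\xi\|&0\end{bmatrix}.$$
The eigenvalues of the block satisfy $C\ge\mu_+\ge0\ge\mu_-$ and $(1+\mu_+)(1+\mu_-)=\tau$. This proves (b). It also shows that the principal feature corresponds to $\mu_+\ge\tau-1$ if $\tau>1$, and to $\mu_-\in(-1,\tau-1]$ if $\tau<1$. The second row of the block gives the eigenvector. ∎

We use the Davis–Kahan theorem in the following form (Yu et al., 2015). Let $S,\hat S$ be symmetric, and let a simple eigenvalue of $S$ be at distance $g$ from the others. Then the corresponding unit eigenvectors of $S$ and $\hat S$ are within $3\|\hat S-S\|/g$ of each other, up to sign.

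For $s\ge0$, put
$$\delta=\sqrt{(d+s)/n},\qquad\eta=\sqrt{(r+s)/n}.$$

**Lemma 2.** *Let $\delta\le c$. Let $E_0,\dots,E_K$ be the errors of independent sample second-moment matrices. Each is based on $\lfloor n/4\rfloor$ independent copies of a centered Gaussian vector in $\mathbb R^d$ with covariance at most $CI$. Each of the following holds with probability at least $1-e^{-s}$.*

*(a) $\max_k\|E_k\|\le C\delta$.*

*(b) For fixed vectors $x_1,\dots,x_q$ of norm at most $C$, with $q\le d$, and distinct indices $k_1,\dots,k_q$, the matrix with rows $E_{k_j}x_j$ has norm at most $C\delta$.*

*(c) For a fixed orthogonal projector $P$ of rank $r$, $\|PE_kP\|\le C\eta$ for all $k$ in a fixed set of size $r+1$.*

The proof is in Appendix A.

### 3.2 Sufficiency

By (2), $w_i$ is one of the two linear factors of the quadratic form $\Delta_k$. By (3), it determines the latent variable:
$$h_i=w_i-(I-w_iw_i^\top)\Delta_kw_i.\tag{4}$$
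We need to compute the two factors and then decide which one is $w_i$.

For a symmetric matrix $S$, let $v(S)$ be a top eigenvector, scaled to have squared norm $\max\{\lambda_{\max}(S),0\}$. Let $\operatorname{Factor}(S)$ return the unit vectors along $v(S)+v(-S)$ and $v(S)-v(-S)$.

**Lemma 3.** *Let $a,b$ have norms in $[c,C]$ and make an angle $\psi$. Let $\hat S$ be symmetric with $\|\hat S-a\odot b\|\le t$, where $t>0$ is below a small constant. Up to order and signs, the outputs of $\operatorname{Factor}(\hat S)$ are within*
$$\frac{Ct}{\sqrt{t+\sin^2\psi}}\le C\sqrt t$$
*of $a/\|a\|$ and $b/\|b\|$.*

*Proof.* Rescale so that $\|a\|=\|b\|$, and put $v_\pm=(a\pm b)/\sqrt2$. Then $v_+\perp v_-$ and $a\odot b=v_+v_+^\top-v_-v_-^\top$. Also $\|v_\pm\|^2=\|a\|^2(1\pm\cos\psi)\ge c\sin^2\psi$.

By Weyl's inequality, $\|v(\pm\hat S)\|^2$ is within $t$ of $\|v_\pm\|^2$. If $\|v_\pm\|^2\le t$, both vectors have norm at most $\sqrt{2t}$. Otherwise, Davis–Kahan puts them within $4t/\|v_\pm\|$ of each other, up to sign. In both cases the distance is at most $Ct/\sqrt{t+\|v_\pm\|^2}$. Now add, subtract and normalize. ∎

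To choose between the factors, we use a test that does not require the causal order. This avoids accumulating error along that order.

**Definition 1.** A matrix $Y\in\mathbb R^{d\times d}$ is *adapted* if its singular values lie in $[c,C]$ and its $i$-th row $y_i$ lies in $\mathbb Rw_i+F_i$ for every $i$. For unit vectors $f,g$, let $x=Y^{-\top}(g-\langle f,g\rangle f)$. The *score* of $(f,g)$ at node $i$ is
$$\Phi_i(f,g;Y)=\Big(x_i^2+\sum_{j\ne i}\min\{(Yf)_j^2,\,x_j^2\}\Big)^{1/2}.$$

The score does not depend on the signs of $f$ and $g$. It is $C$-Lipschitz in $f$, $g$ and $Y$ near an adapted matrix, with $Y$ measured in operator norm.

**Lemma 4.** *Let $Y$ be adapted. Let $g\in\mathbb Rw_i+F_i$ be a unit vector at angle $\psi\in[0,\pi/2]$ from the line $\mathbb Rw_i$. Then*
$$\Phi_i(w_i,g;Y)=0\qquad\text{and}\qquad\Phi_i(g,w_i;Y)\ge c\sin\psi.$$

*Proof.* After a sign change, $g=w_i\cos\psi+\zeta$, with $\zeta\in F_i$ and $\|\zeta\|=\sin\psi$. Put $a=Y\zeta$, $b=Y^{-\top}\zeta$ and $v=Y^{-\top}w_i$. The map $Y^{-\top}$ gives coefficients in the basis $(y_j)$, and the rows $y_j$ with $j>i$ form a basis of $F_i$. Hence $b_j=0$ for $j\le i$, and $(Yw_i)_j=0$ for $j>i$. This proves the first claim.

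Let $\Phi=\Phi_i(g,w_i;Y)$. The vector $x$ in its definition is $x=v\sin^2\psi-b\cos\psi$. Since $y_i-\langle y_i,w_i\rangle w_i$ lies in $F_i$, its $i$-th coefficient is zero. Thus $\langle y_i,w_i\rangle v_i=1$, so $|v_i|\ge c$ and
$$\sin^2\psi\le C|x_i|\le C\Phi.$$
This suffices if $\cos\psi\le1/2$. Otherwise, for $j>i$ we have $(Yg)_j=a_j$ and
$$\min\{|a_j|,|b_j|\}\le2\min\{|(Yg)_j|,|x_j|\}+2|v_j|\sin^2\psi.$$
The left sides form a vector of norm at most $2\Phi+C\sin^2\psi\le C\Phi$. By Cauchy–Schwarz,
$$\sin^2\psi=\langle a,b\rangle=\sum_{j>i}a_jb_j\le C\Phi\,(\|a\|+\|b\|)\le C\Phi\sin\psi.\qquad∎$$

**Algorithm 1.** Split each context into four batches of size $\lfloor n/4\rfloor$. Let $\hat\Sigma^{(b)}_k$ be the sample second-moment matrix of batch $b$, and let $\hat\Delta^{(b)}_k=\hat\Sigma^{(b)}_k-\hat\Sigma^{(b)}_0$. If a step is undefined, return an arbitrary matrix.

1. **Whiten.** Pass to coordinates on the span of the observational samples. Multiply all data by $(\hat\Sigma_0^{(1)})^{-1/2}$.

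2. **Group the contexts.** Declare that $k$ and $l$ share a target if
$$(\hat\Delta_k^{(2)})^2\preceq C_1(\hat\Delta_l^{(2)})^2+\frac{I}{32\kappa^2},$$
and the same holds with $k$ and $l$ exchanged. The constant $C_1$ is fixed below.

3. **Repeated nodes.** For each repeated node $j$, take two of its contexts $k,l$. Let $\hat w_j$ be a unit eigenvector of $\hat\Sigma_k^{(2)}-\hat\Sigma_l^{(2)}$ with eigenvalue of largest magnitude. Let $\hat P$ project onto the orthogonal complement of all the vectors $(\hat\Sigma_k^{(3)}-\hat\Sigma_l^{(3)})\hat w_j$. If $r=1$, take the remaining $\hat w_i$ to be a unit vector in the range of $\hat P$. If $r\le1$, go to Step 6.

4. **Adapted matrix.** Let $\hat u_i$ be a unit eigenvector of $I+\hat\Delta^{(2)}_{k(i)}$ whose eigenvalue has the largest absolute logarithm. Find a matrix $Q$, with rows $q_i$, that minimizes $\max_i\|q_i-\hat u_i\|$ subject to $\|Q\|\le\sqrt\kappa$. Let $\hat Y$ have rows $\hat\Delta^{(3)}_{k(i)}q_i$.

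5. **Single nodes.** For each single node $i$, put $D=\hat\Delta^{(4)}_{k(i)}$.
   - If $\|(I-\hat P)D\|\ge\|\hat PD\hat P\|$, let $\hat w_i$ be a top right singular vector of $(I-\hat P)D$.
   - Otherwise, order the outputs $f,g$ of $\operatorname{Factor}(\hat PD\hat P)$ so that $\Phi_i(f,g;\hat Y)\le\Phi_i(g,f;\hat Y)$, and let $\hat w_i=f$.

6. **Output.** Return the rows $\hat h_i=\hat w_i-(I-\hat w_i\hat w_i^\top)\hat\Delta^{(4)}_{k(i)}\hat w_i$, expressed in the original coordinates.

The algorithm uses eigendecompositions and one semidefinite program, which it suffices to solve to accuracy $n^{-1/2}$.

**Theorem 2.** *Under Assumption 1, for every $s\ge0$, Algorithm 1 has $\ell(\hat H,H)\le C\omega$ with probability at least $1-Ce^{-s}$, where*

- *$\omega=\delta$ if $r\le1$;*
- *$\omega=\delta+\sqrt\eta$ if $r\ge2$ and Assumption 2 holds;*
- *$\omega=d^2\delta+\sqrt\eta$ if $r\ge2$ and Step 4 is replaced by the variant in Appendix B.*

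*Proof.* Since $\ell\le1$, we may assume that $\omega$ is below a small constant. We apply Lemma 2 a bounded number of times, each time conditioning on the earlier batches. Approximations of individual vectors hold up to sign.

*Step 1.* The observational samples almost surely span the column space of $G$. After whitening, the true observational covariance is $M^2$, for a positive definite $M$. The eigenvalues of $M^2$ are the reciprocals of those of a standard Gaussian sample covariance. Hence $\|M-I\|\le C\delta$ by Lemma 2(a).

Let the notation of Section 3.1 refer to the exactly white vector $M^{-1}X$. For $b\ge2$, the matrix $\hat\Delta_k^{(b)}$ has mean $M\Delta_kM$, and
$$\max_k\|\hat\Delta_k^{(b)}-\Delta_k\|\le C\delta.\tag{5}$$

*Step 2.* If $k$ and $l$ have the same target $i$, then (2) gives
$$\Delta_k-\Delta_l=(\tau_k-\tau_l)w_iw_i^\top.\tag{6}$$
For a unit vector $x$, Lemma 1(a) then gives
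$$\|\Delta_kx\|^2\le2\|\Delta_lx\|^2+12\kappa^3\|\Delta_lx\|\le C_1\|\Delta_lx\|^2+\frac1{64\kappa^2},$$
for a suitable $C_1=C_1(\kappa)$. If instead $i_k<i_l$, then $\Delta_lw_{i_k}=0$, while $\|\Delta_kw_{i_k}\|^2\ge1/(16\kappa^2)$. The test has a constant margin in both cases, so (5) implies that the grouping is correct.

*Step 3.* For repeated $j$, (5), (6) and Davis–Kahan give $\|\hat w_j-w_j\|\le C\delta$. The vector $(\hat\Sigma_k^{(3)}-\hat\Sigma_l^{(3)})\hat w_j$ has mean $a_jMw_j$, where $a_j=(\tau_k-\tau_l)\langle Mw_j,\hat w_j\rangle$ has magnitude in $[c,C]$.

By Lemma 2(b), the matrix of these vectors is within $C\delta$ of the matrix with rows $a_jw_j$. The latter has singular values in $[c,C]$. Comparing the projectors onto their kernels gives
$$\|\hat P-P\|\le C\delta,\qquad\text{where }P=\sum_{i\text{ single}}w_iw_i^\top.\tag{7}$$
If $r\le1$, every $\hat w_i$ is now within $C\delta$ of $w_i$.

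*Step 4.* We claim that $\|\hat Y-Y\|\le C\omega$ for an adapted $Y$. Appendix B proves this for the variant, so suppose that Assumption 2 holds.

Let $U$ have rows $u_i$. Then $UU^\top=\operatorname{Cov}_0(V)$, so by Lemma 1(c) the matrix $Y$ with rows $\mu_iu_i$ is adapted. By the proof of Lemma 1, the largest absolute logarithm of an eigenvalue of $\Sigma_{k(i)}$ exceeds the others by at least $|\log\tau_{k(i)}|\ge c$. Davis–Kahan therefore gives $\|\hat u_i-u_i\|\le C\delta$, after choosing the signs of the $u_i$.

Since $U$ is feasible for the program, the vectors $v_i=Mq_i-u_i$ have norm at most $C\delta$. Now
$$\Delta_{k(i)}Mq_i=\mu_iu_i+\langle z_{k(i)},v_i\rangle w_i+\langle w_i,v_i\rangle z_{k(i)}.$$
The matrix with rows $z_{k(i)}$ has norm at most $C$, by (2) and $HH^\top\preceq\kappa I$. Thus the last two terms contribute a matrix of norm at most $C\delta$, and the mean of $\hat Y$ is within $C\delta$ of $Y$.

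The sampling error of $\hat Y$ is the matrix with rows $E_{k(i)}q_i$, minus $QE_0$. Lemma 2(b) bounds the first part by $C\delta$. Lemma 2(a) and $\|Q\|\le\sqrt\kappa$ bound the second by $C\delta$. This proves the claim.

*Step 5.* Fix a single node $i$, and write $w=w_i$, $z=z_{k(i)}$ and $\Delta=\Delta_{k(i)}$. Since $Pw=w$,
$$(I-P)\Delta=(z-Pz)w^\top,\qquad P\Delta P=w\odot Pz.$$
The first matrix has norm $\|z-Pz\|$. The second has norm between $\|Pz\|$ and $2\|Pz\|$. By (5) and (7), their estimates are accurate to $C\delta$.

Recall that $\|z\|\ge1/(4\kappa)$. In the first branch, it follows that $\|z-Pz\|\ge c$. Davis–Kahan, applied to $D(I-\hat P)D$, then gives $\|\hat w_i-w\|\le C\delta$.

In the second branch, $\|Pz\|\ge c$. The projector $\hat P$ has rank $r$ and depends only on the first three batches. By Lemma 2(c),
$$\big\|\hat PD\hat P-(\hat PMw)\odot(\hat PMz)\big\|\le C\eta.$$
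The errors in $\hat P$ and $M$ thus preserve the product form, and they move each factor by at most $C\delta$. By Lemma 3, the two outputs are within $C(\delta+\sqrt\eta)$ of $w$ and $g_0=Pz/\|Pz\|$, in some order.

If the algorithm selects the output near $w$, then $\|\hat w_i-w\|\le C\omega$. Suppose it selects the other output. The projector $P$ is diagonal in the basis $(w_j)$, so $g_0\in\mathbb Rw+F_i$. Lemma 4 and the Lipschitz property of the score give
$$c\sin\angle(w,g_0)\le\Phi_i(g_0,w;Y)\le\Phi_i(w,g_0;Y)+C\omega=C\omega.$$
Again $\|\hat w_i-w\|\le C\omega$.

*Step 6.* By (4) and (5), with one choice of sign per node,
$$\|\hat w_i-w_i\|+\|\hat h_i-h_i\|\le C\omega\qquad\text{for all }i.\tag{8}$$
In exactly white coordinates, the estimated row is $M\hat h_i$. It is within $C\omega$ of $h_i$, and $\|h_i\|\ge1$. Hence $\ell\le C\omega$. ∎

### 3.3 Worst-case Necessity

We work near the model with no edges and identity mixing. If $p>d$, we pad $X$ with zeros. For a skew-symmetric matrix $N$ and an acyclic weight matrix $A$, let $\theta(N,A)$ be the model with
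$$W=e^N,\qquad H=(I-A)^{-1}e^N.$$
All these models have $\Sigma_0=I$. To first order, the data depend on $(N,A)$ only through
$$L(N,A)=\Big(e_{i_k}^\top\big((\tau_k-1)N-A\big)\Big)_{k\in[K]}.$$
Let $\mathbb P_\theta$ denote the joint law of all samples.

**Proposition 2.** *Let $N,A,N',A'$ have Frobenius norm at most $\rho$, where $\rho$ is below a small constant. Then $\theta=\theta(N,A)$ and $\theta'=\theta(N',A')$ lie in $\mathcal M_2$, and*
$$\operatorname{KL}(\mathbb P_\theta\|\mathbb P_{\theta'})\le Cn\Big(\|L(N,A)-L(N',A')\|_F^2+\rho^2\|N-N'\|_F^2+\rho^2\|A-A'\|_F^2\Big).$$

*Proof.* Expanding the power series gives
$$W-I=N+T_1,\qquad H-W=A+T_2,\tag{9}$$
where $T_1,T_2$ contain only terms of degree at least two in $(N,A)$. The Frobenius norm is submultiplicative. So, in that norm, $T_1$ and $T_2$ have size at most $C\rho^2$ and are $C\rho$-Lipschitz in $(N,A)$, with constants independent of $d$.

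Write $i=i_k$, $\gamma=\tau_k-1$ and $w_i=e_i+v_i$. By (2),
$$\Delta_k=\gamma e_ie_i^\top+e_i\odot(\gamma v_i-\xi_i)+\Big[\gamma v_iv_i^\top-v_i\odot\xi_i+\|\xi_i\|^2w_iw_i^\top\Big].\tag{10}$$
Davis–Kahan gives $\|u_i-e_i\|\le C(\|v_i\|+\|\xi_i\|)$. Thus $H$ and the matrix with rows $u_i$ are both within $C\rho$ of $I$ in Frobenius norm. Since $\kappa\ge2$, the model lies in $\mathcal M_2$ for small $\rho$.

The bracket in (10) is $C\rho$-Lipschitz in $(v_i,\xi_i)$. Subtract (10) for the two models, substitute (9), and sum the squared Frobenius norms over $k$. Each node occurs at most $\kappa^2$ times. Hence $\sum_k\|\Sigma_k-\Sigma_k'\|_F^2$ is at most $C$ times the expression in parentheses in the statement.

Finally, Lemma 1(b) and the formula for the Gaussian divergence bound the divergence of one sample from context $k$ by $C\|\Sigma_k-\Sigma_k'\|_F^2$. Sum over the samples. ∎

A single node contributes only one combination of its rows of $N$ and $A$ to $L$. We use this freedom to give every orientation of a star the same value of $L$.

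**Proposition 3.** *We have $R_n(\mathcal M_2)\ge c\min\{1,\sqrt{d/n}\}$. If $r\ge2$, we also have $R_n(\mathcal M_2)\ge c\min\{1,((r-1)/n)^{1/4}\}$.*

*Proof.* We begin with the second bound. Choose a single node $o$ as the center, and let $\Lambda$ be the other $m=r-1$ single nodes. Write $\gamma_j=\tau_{k(j)}-1$. Fix $\beta>0$ and put $\rho=\beta\sqrt m$. For $S\subseteq\Lambda$, define
$$N_S=\beta\sum_{j\in S}(e_oe_j^\top-e_je_o^\top),\qquad A_S=-\beta\sum_{j\in S}\gamma_je_je_o^\top-\beta\gamma_o\sum_{j\in\Lambda\setminus S}e_oe_j^\top.\tag{11}$$
The graph is a star, with $o\to j$ for $j\in S$ and $j\to o$ for the other leaves. Both matrices have Frobenius norm at most $C\rho$. Let $H_S$ and $\mathbb P_S$ correspond to $\theta(N_S,A_S)$.

*The distributions are close.* The row of $L(N_S,A_S)$ for the center is $\beta\gamma_o\sum_{j\in\Lambda}e_j^\top$, and all its other rows vanish. So $L$ does not depend on $S$. If $|S\triangle S'|=1$, Proposition 2 gives
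$$\operatorname{KL}(\mathbb P_S\|\mathbb P_{S'})\le Cn\rho^2\beta^2=Cn\rho^4/m.\tag{12}$$
Take $\rho=c_0\min\{1,(m/n)^{1/4}\}$, with $c_0$ small. By Pinsker's inequality, these two laws are within total variation distance $1/2$.

*The latent variables are far apart.* By (9), the row of $H_S$ for the center is
$$e_o+\beta\sum_{j\in S}e_j-\beta\gamma_o\sum_{j\in\Lambda\setminus S}e_j+O(\rho^2).$$
Its norm is $1+O(\rho^2)$. Moving a leaf into $S$ changes the displayed coefficient of that leaf by $\beta(1+\gamma_o)\ge\beta/\kappa$. Every $H_S$ is within $C\rho$ of $I$, so the best matching between two of them is the identity. Therefore, for all $S,S'$,
$$\ell(H_S,H_{S'})\ge c\beta\sqrt{|S\triangle S'|}-C\rho^2.\tag{13}$$

*Reduction to testing.* We use Assouad's lemma (Tsybakov, 2009, Theorem 2.12). If laws indexed by the subsets of an $m$-set are within total variation distance $1/2$ whenever $|S\triangle S'|=1$, then every estimator $\hat S$ has $\max_S\mathbb E_S|\hat S\triangle S|\ge m/4$.

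Given $\hat H$, let $\hat S$ minimize $\ell(\hat H,H_{\hat S})$. Then $\ell(H_{\hat S},H_S)\le2\ell(\hat H,H_S)$. Apply (13) and the inequality $\sqrt x\ge x/\sqrt m$ on $[0,m]$ to get
$$\max_S\,2\,\mathbb E_S\ell(\hat H,H_S)\ge c\rho/4-C\rho^2.$$
For small $c_0$, the right side is at least $c\rho/8$. This proves the second bound.

For the first bound, let $o$ be any node and let $\Lambda$ contain the other $m=d-1$ nodes. Use the same $N_S$, with $A_S=0$. Then (13) still holds, and Proposition 2 bounds the divergence between neighbors by $Cn\beta^2=Cn\rho^2/m$. Repeat the argument with $\rho=c_0\min\{1,\sqrt{m/n}\}$. ∎

**Remark 2.** In the family (11), only the contexts of single nodes depend on $S$. The fourth-root bound therefore holds even with unlimited data from all other contexts. It also holds when the undirected skeleton of $\mathcal G$ is known.

*Proof of Theorem 1.* The lower bounds follow from Proposition 3 and $\mathcal M_2\subseteq\mathcal M_1$. For the upper bounds, integrate the tail bounds of Theorem 2 over $s$. Then use $\ell\le1$, and $r\le2(r-1)$ for $r\ge2$. ∎

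## 4 Graph Recovery and Local Rates

In this section, constants may also depend on $d$.

### 4.1 Recovering the Latent Graph

If $Z$ is observed, one intervention on a known node $i$ reveals its incoming weights at the parametric rate. They are the off-diagonal entries in row $i$ of the change in the precision matrix. Edges of weight $\beta$ then cost $\beta^{-2}$ samples. Unknown mixing squares this cost.

**Theorem 3.** *Let $d\ge3$ and let $\beta>0$ be below a small constant. Consider the models in $\mathcal M_1$ whose nonzero edge weights have magnitude at least $\beta$. The least $n$ at which some estimator recovers $\mathcal G$ up to isomorphism, with probability at least $2/3$ in every such model, is of order $\beta^{-4}$ if $r\ge2$, and of order $\beta^{-2}$ if $r\le1$.*

*Proof.* For the upper bounds, run Algorithm 1 with the variant in Appendix B. Put $\hat A=I-\hat W\hat H^{-1}$ in whitened coordinates. The matrix $HW^\top$ is unit triangular with bounded entries, so $\|H^{-1}\|\le C$. By (8), $|\hat A_{ij}|$ is within $C\omega$ of $|A_{ij}|$. Take $s$ to be a large constant and threshold at $\beta/2$.

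For $r\ge2$, relabel so that nodes $1$ and $2$ are single. Take the two models (11) with $o=1$, $\Lambda=\{2\}$, and $\kappa\beta$ in place of $\beta$. Add to both an edge $1\to3$ of weight $\beta$. The graphs are $2\to1\to3$ and $2\leftarrow1\to3$, which are not isomorphic. The values of $L$ still agree, so the divergence is at most $Cn\beta^4$. Success with probability $2/3$ in both models requires total variation distance at least $1/3$, and hence $n\ge c\beta^{-4}$.

For $r\le1$, take $N=0$ and compare the empty graph with one edge of weight $\beta$. The divergence is at most $Cn\beta^2$. ∎

The two three-node graphs also have non-isomorphic transitive closures. The same lower bound thus applies to recovering the ancestral order.

### 4.2 Where the Slow Rate Occurs

**Theorem 4.** *Fix a design and a model $\theta=(G,A)$ satisfying Assumption 1. Let $\mathcal B$ consist of all models, with any acyclic graph, in a sufficiently small fixed ball around $(G,A)$. As $n\to\infty$, with constants that do not depend on $n$,*
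$$R_n(\mathcal B)\asymp\begin{cases}n^{-1/4}&\text{if at least two source nodes of }\mathcal G\text{ are single},\\ n^{-1/2}&\text{otherwise.}\end{cases}$$

*Proof.* Increase $\kappa$ so that $\mathcal B\subseteq\mathcal M_1$. Theorem 1 gives the upper bound $Cn^{-1/4}$.

Suppose at most one source is single. Run Algorithm 1 with the variant in Appendix B. Step 3 estimates $w_i$ to accuracy $C\delta$ for every repeated node.

Let $i$ be single and not a source of $\mathcal G$. Then $\|\xi_i\|\ge c$ throughout $\mathcal B$, so $\sin\angle(w_i,z_{k(i)})=\|\xi_i\|/\|z_{k(i)}\|\ge c$. By Lemma 3 and (5), $\operatorname{Factor}(\hat\Delta^{(4)}_{k(i)})$ gives both factors to accuracy $C\delta$. When $\delta$ is below a small constant, (8) shows that the factor whose line is nearer to $\hat w_i$ is the correct one.

At most one $w_i$ remains, and orthogonality determines it to accuracy $C\delta$. Step 6 now gives loss at most $C\delta$ with probability at least $1-Ce^{-s}$. This bound is trivial for larger $\delta$. Integrating gives the upper bound $Cn^{-1/2}$.

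For the lower bounds, choose coordinates in which $\theta$ has $\Sigma_0=W=I$. The rows of $H$ are pairwise non-parallel, so near $\theta$ the best matching in $\ell$ is the identity. Rotate all rows of $H$ by an angle $\beta$ in a plane containing $h_1$. This gives a model at loss at least $c\beta$ from $\theta$, with divergence at most $Cn\beta^2$. Assouad's lemma with $m=1$ gives the lower bound $cn^{-1/2}$.

Finally, suppose two sources are single, and number them $d-1$ and $d$. Replace their vectors $w_i,\xi_i$ by those of either model (11) with $o=d-1$ and $\Lambda=\{d\}$. Keep all other $w_j,\xi_j$ fixed. The spaces $F_j$ for $j\le d-2$ do not change. So Proposition 1, with the last two nodes in the appropriate order, gives two valid models. Both tend to $\theta$ as $\beta\to0$.

By (2), their laws differ only in the contexts of the two sources, where they are the laws from (11). Their divergence is at most $Cn\beta^4$, by (12). The loss between them is at least $c\beta$, as in (13). Take $\beta=cn^{-1/4}$ and apply Assouad's lemma with $m=1$. ∎

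## 5 Discussion

Linear causal disentanglement has two thresholds for single-node perfect interventions. It becomes identifiable at $d$ interventions, and uniformly estimable at the parametric rate at $2d-1$. Near a given model, second interventions are needed only at source nodes, and one source may be skipped. Several questions remain.

**Conditioning.** Without Assumption 2, our bounds on the fourth-root term still match. For $r\ge2$, the bounds on the parametric term differ by a factor $d^2$, and we do not know whether this factor can be removed. We have not determined the dependence on $\kappa$, or the dependence on $d$ in Theorem 3.

**Other sources of information.** The lower bound uses centered Gaussian noise. An intervention that also shifts the mean moves $\mathbb E[X]$ along $w_i$, which separates the models (11) at first order. It would be useful to know how the rate changes as a small shift, or a small departure from Gaussianity, is introduced.

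**Adaptive designs.** Our designs are fixed in advance. Theorem 4 suggests first finding the nodes that are nearly sources, and then intervening on those nodes again. The optimal use of a total sample budget in such a scheme is open.

## Appendix A. Proof of Lemma 2

We use Bernstein's inequality (Vershynin, 2018, Theorem 2.8.1). A sum of independent centered variables with sub-exponential norms $\sigma_j$ exceeds $t$ in magnitude with probability at most
$$2\exp\Big(-c\min\Big\{\frac{t^2}{\sum_j\sigma_j^2},\ \frac t{\max_j\sigma_j}\Big\}\Big).$$

Fix unit vectors $a\in\mathbb R^q$ and $y\in\mathbb R^d$. The quantity $\sum_ja_j\,y^\top E_{k_j}x_j$ is a sum of independent centered terms, one per sample. A term from context $k_j$ is a centered product of two Gaussians, with sub-exponential norm at most $C|a_j|/n$. The tail probability is therefore at most $2\exp(-cn\min\{t^2,t\})$.

The operator norm of a matrix is at most twice the maximum of its bilinear form over $1/4$-nets of the two unit spheres. These nets can be chosen with at most $9^q$ and $9^d$ points. A union bound with $t=C\delta$ proves (b).

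For (a), use the same tail bound with $q=1$. Take a union bound over nets for $x_1$ and $y$, and over the $K+1\le Cd$ contexts. For (c), take the nets in the range of $P$, the union over $r+1$ contexts, and $t=C\eta$. ∎

## Appendix B. An Adapted Matrix without Assumption 2

Replace Step 4 by the following. For each node $i$, choose one output $\hat f_i$ of $\operatorname{Factor}(\hat\Delta^{(2)}_{k(i)})$, so as to minimize $\max_{i\ne j}|\langle\hat f_i,\hat f_j\rangle|$. This takes polynomial time: there are $O(d^2)$ possible thresholds, and feasibility at each is a 2-SAT problem.

Let $t=c_0/d$, for a small constant $c_0$. Let $\Pi_i$ project onto the eigenvectors of $\hat\Delta^{(2)}_{k(i)}$ whose eigenvalues exceed $t$ in magnitude. Let $\hat Y$ have rows $\hat y_i=\Pi_i\hat f_i$.

**Lemma 5.** *Suppose that Assumption 1 and (5) hold, and that $d^2\delta$ is below a small constant. Then $\|\hat Y-Y\|\le Cd^{3/2}\delta$ for an adapted matrix $Y$.*

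*Proof.* By Lemma 3, each $\hat f_i$ is within $C\sqrt\delta$ of a unit vector $f_i$ parallel to $w_i$ or to $z_{k(i)}$. Choosing the output near $w_i$ at every node gives objective value at most $C\sqrt\delta$. Hence the optimal choice has $|\langle f_i,f_j\rangle|\le C\sqrt\delta$ for $i\ne j$.

The Gram matrix of the $f_j$ is then within $Cd\sqrt\delta\le1/2$ of $I$. The vectors $f_j$ with $j>i$ lie in $F_i$, so they form a basis of it. The projection of $f_i$ onto $F_i$ has squared norm at most $2\sum_{j>i}\langle f_i,f_j\rangle^2\le Cd\delta$. Since $f_i\in\mathbb Rw_i+F_i$, after choosing signs we have
$$\|\hat f_i-w_i\|\le C\sqrt{d\delta}.$$

A unit vector $x\in\ker\Pi_i$ has $\|\Delta_{k(i)}x\|\le t+C\delta\le2t$. By Lemma 1(a), $\|w_i-\Pi_iw_i\|\le C\sqrt t$. Taking first $c_0$ and then $d^2\delta$ small gives
$$\|\hat y_i-w_i\|\le C\sqrt t+C\sqrt{d\delta}\le\frac1{4\sqrt d}.$$
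Thus $\|\hat Y-W\|\le1/4$.

Finally, $\hat y_i=\hat\Delta^{(2)}_{k(i)}x_i$ for some $x_i$ with $\|x_i\|\le1/t$. Put $y_i=\Delta_{k(i)}x_i$, which lies in $\mathbb Rw_i+F_i$ by (2). By (5), the matrix $Y$ with these rows satisfies
$$\|\hat Y-Y\|\le C\sqrt d\,\delta/t\le Cd^{3/2}\delta\le1/4.$$
So $\|Y-W\|\le1/2$, and $Y$ is adapted. ∎
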